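# Near-Oracle Regression and Term Selection for Every Distribution of Short Texts

Claude

*Autonomous unpublished manuscript*

Regression on text documents calls for choosing a few words and phrases from a huge dictionary, whose indicators are nested, nearly collinear, and mostly rare. In this article, we show that for short documents this can be done efficiently without restricting the dependence among terms and without a linear model. We assume independent and identically distributed observations, documents of at most $L$ words, a bounded regression function, and sub-Gaussian errors. We propose a sequential method whose running time is polynomial in the sample size $n$ and in $4^L$. For every distribution of documents, its risk is within a factor $O(64^L\log^4n)$ of the minimax risk of an oracle that is told the $s$ relevant terms but not how they act. Its solution path contains a nearly sufficient model of expected size $2^{O(L)}s$, and is screening consistent under an identifiability condition. For procedures that make polynomially many statistical queries, we prove that a factor exponential in $L$ is unavoidable when $L\to\infty$ and $L=o(\log n)$.

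KEY WORDS: Computational lower bound; Oracle inequality; Screening consistency; Term selection; Text mining.

## 1. INTRODUCTION

Consumer reviews, search queries, and product titles are short pieces of text that often come with a numerical outcome, such as a rating or a click rate. An analyst wants to predict the outcome and to know which expressions drive it. The usual starting point is a vector space model, which records whether each word or phrase, called a *term*, appears in each document. Phrases retain word order, but they make the dictionary so large that terms must be selected.

Wang, Liu, and Wang (2021) studied this problem under a linear model. Their method builds longer phrases from shorter ones that have already been selected, and their theory assumes that every relevant term is marginally correlated with the response. Natural language makes such assumptions hard to defend. A phrase and its extension may occur in almost the same documents. The effect of one phrase, such as "good," may be reversed by another, such as "used to be." One would therefore like a guarantee that holds however the text is generated and however the terms interact.

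Existing theory offers only partial answers. Marginal screening, whether linear (Fan and Lv 2008) or model-free (Li, Zhong, and Zhu 2012), needs a marginal signal. Forward regression (Wang 2009) and projection screening (Wang and Leng 2016) replace this with eigenvalue conditions. The LASSO is widely used for phrases (e.g., Jia et al. 2014). It attains a prediction risk of order $1/n$ under a restricted eigenvalue condition (Bickel, Ritov, and Tsybakov 2009), but its general guarantee is of order $n^{-1/2}$. Zhang, Wainwright, and Jordan (2014, 2017) showed that such gaps persist for broad classes of efficient estimators. Recent algorithms relax the eigenvalue condition when the design has few outlying eigenvalues (Kelner et al. 2023) or when the support is drawn at random (Chandrasekaran, Meka, and Stavropoulos 2025).

Without linearity, the task becomes that of learning a function of a few relevant binary variables, for which no polynomial-time method is known in general (Mossel, O'Donnell, and Servedio 2004). Blum (1992) considered examples with few active attributes in a noise-free setting. Biau (2026) studied minimax regression on sets of fixed size, including functions of a few items, but did not claim adaptive risk control when those items are unknown.

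In this article, we start from a feature of the data of Wang, Liu, and Wang (2021) that their theory does not use. They had 188,107 reviews and 17,088 distinct words, yet most reviews were shorter than 10 words. We show that shortness can replace all other conditions on the text. For documents of at most $L$ words, a bounded regression function, and sub-Gaussian errors, we obtain three results.

First, a sequential estimator competes with nonparametric regression on the best subset of terms, for every distribution of documents (Theorem 1). When $L=o(\log n)$, it runs in polynomial time and is within a factor $n^{o(1)}$ of the minimax risk of an oracle that knows the relevant terms (Theorem 3). When $L$ is fixed, the factor is $O(\log^4n)$. To our knowledge, no earlier polynomial-time method has this guarantee.

Second, the fitted predictor can be compressed to $2^{O(L)}s$ terms in expectation, where $s$ is the number of relevant terms. This costs a further factor $2^{O(L)}\log n$ in risk, and it yields screening consistency under an identifiability condition (Theorem 2 and Corollary 1).

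Third, the exponential dependence on $L$ is necessary for efficient statistical query procedures when $L\to\infty$ and $L=o(\log n)$. When $L/\log n\to\infty$, these procedures can fail even to be consistent (Theorem 4).

Our estimator repeatedly fits ridge regressions within the level sets of its current prediction. Regression within level sets, followed by rounding, is the boosting scheme of Globus-Harris et al. (2023). The uniform smallness of the noise in regularized least squares was exploited for classification by Pillaud-Vivien, Rudi, and Bach (2018). Our contribution is to halve the grid and quadruple the penalty in each round, and to show that the remaining signal always has coefficients as small as the grid. This holds however collinear the terms are.

Section 2 describes the method and its guarantees. Section 3 gives the lower bounds, and Section 4 discusses what remains open. All proofs are in the appendices.

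## 2. A SEQUENTIAL ESTIMATION AND SELECTION METHOD

### 2.1. Model and Notations

A term is a nonempty finite sequence of words from a finite or countable vocabulary. We write $v\subset\mathcal S$ if $v$ appears as a block of consecutive words in $\mathcal S$. The dictionary $\mathcal T$ is any set of terms, for example all phrases of all lengths. We observe $n\ge16$ independent copies $(\mathcal S_i,Y_i)$ of a document and its response, where

$$Y=f(\mathcal S)+\varepsilon,\qquad E(\varepsilon\mid\mathcal S)=0. \tag{1}$$

We write $\|g\|^2=Eg(\mathcal S)^2$, with the expectation taken over a new document, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. The indicator function is $\mathcal I(\cdot)$. The letter $C$ denotes absolute constants.

For a finite set $\mathcal F\subseteq\mathcal T$, the *pattern* of a document is $\mathcal F(\mathcal S)=\{v\in\mathcal F:v\subset\mathcal S\}$. Let $f_{\mathcal F}=E\{f(\mathcal S)\mid\mathcal F(\mathcal S)\}$ and $\pi_P=\Pr\{\mathcal F(\mathcal S)=P\}$. Define

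$$A(\mathcal F)=\|f-f_{\mathcal F}\|^2,\qquad N_n(\mathcal F)=\sum_{P\subseteq\mathcal F}\min(1,n\pi_P). \tag{2}$$

Thus $A(\mathcal F)$ is the error caused by looking only at the terms in $\mathcal F$. The quantity $N_n(\mathcal F)\ge1$ is, up to a constant factor, the expected number of distinct patterns in the sample. A set $\mathcal F_1$ with $A(\mathcal F_1)=0$ is called a *true model*. The linear model

$$f(\mathcal S)=\beta_0+\sum_{v\in\mathcal F_1}\beta_v\,\mathcal I(v\subset\mathcal S) \tag{3}$$

is a special case.

A *combination* $Q$ is a finite, possibly empty, subset of $\mathcal T$ in which no term is included in another. For example, $\{\langle\text{battery}\rangle,\langle\text{not good}\rangle\}$ is a combination, whereas $\{\langle\text{good}\rangle,\langle\text{not good}\rangle\}$ is not. Put $X_Q(\mathcal S)=\prod_{v\in Q}\mathcal I(v\subset\mathcal S)$. We say that $\mathcal F$ has *order at most $r$* if, with probability one, $\mathcal F(\mathcal S)$ contains no combination of more than $r$ terms.

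A document of at most $L$ words contains at most $k=L(L+1)/2$ terms. Fix $r\in\{1,\dots,L\}$, and let $\mathcal Q$ collect the combinations of at most $r$ terms. By Lemma 1 in Appendix A, such a document contains at most

$$K=\min\{4^L,(k+1)^r\}$$

members of $\mathcal Q$. The same lemma shows that every set has order at most $L$. Hence the default choice $r=L$ excludes no model.

### 2.2. A Sequential Estimation Method

Let $T=\lceil\frac12\log_2n\rceil$ and $m=\lfloor n/(2T)\rfloor$. Let $\mathcal B_t$ be the set of integer multiples of $2^{-t}$ in $[-1,1]$.

**Step 1** (*Initialization*). Take $2T$ disjoint folds of $m$ observations each, denoted by $\mathcal D_0,\dots,\mathcal D_{T-1}$ and $\mathcal D'_0,\dots,\mathcal D'_{T-1}$. Set $\hat f_0\equiv0$.

**Step 2** (*Sequential refinement*). For $t=0,\dots,T-1$, do the following.

(2.1) (*Grouping*). Let $\phi_t(\mathcal S)$ be the vector with coordinates

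$$\phi_{t,b,Q}(\mathcal S)=\mathcal I\{\hat f_t(\mathcal S)=b\}\,X_Q(\mathcal S),\qquad b\in\mathcal B_t,\ Q\in\mathcal Q.$$

(2.2) (*Ridge regression*). With $\lambda_t=8K4^t\log n$, compute

$$\hat\beta_t=\arg\min_\beta\sum_{i\in\mathcal D_t}\{Y_i-\hat f_t(\mathcal S_i)-\beta^\top\phi_t(\mathcal S_i)\}^2+\lambda_t\|\beta\|_2^2 .$$

(2.3) (*Rounding*). Let $\hat f_{t+1}(\mathcal S)$ be a point of $\mathcal B_{t+1}$ nearest to $\hat f_t(\mathcal S)+\hat\beta_t^\top\phi_t(\mathcal S)$.

The estimator is $\hat f=\hat f_T$. Each document activates at most $K$ coordinates, and coordinates not seen in a fold receive coefficient zero. The number of operations is therefore polynomial in $n$, $L$, and $K$. It does not depend on the size of the vocabulary or on the number of relevant terms.

We use two conditions.

(A1) With probability one, $\mathcal S$ has at most $L$ words.

(A2) $|f|\le1$, and $E\{\exp(z\varepsilon)\mid\mathcal S\}\le\exp(z^2/2)$ for all real $z$.

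Any known bounds can be brought to the form (A2) by rescaling $Y$. In particular, (A2) covers bounded ratings and binary responses, and it allows heteroscedastic errors. Define

$$R_n(\mathcal F)=A(\mathcal F)\log n+4^rK^2\,\frac{N_n(\mathcal F)\log^4n}{n}. \tag{4}$$

**Theorem 1.** Under conditions (A1) and (A2), for every finite $\mathcal F\subseteq\mathcal T$ of order at most $r$,

$$E\|\hat f-f\|^2\le C\,R_n(\mathcal F).$$

In particular, with $r=L$, every true model $\mathcal F_1$ satisfies

$$E\|\hat f-f\|^2\le C\,64^L\log^4n\cdot\frac{N_n(\mathcal F_1)}{n}. \tag{5}$$

The estimator does not use $\mathcal F$, so the bound holds for the best subset of terms. A pattern is determined by its maximal terms. Consequently, a true model with $s$ terms and order at most $r$ has $N_n\le\min\{2^s,(s+1)^r\}$. For fixed $r$, the running time and the factor $4^rK^2$ are polynomial in $L$. Theorem 1 thus also applies to long documents, provided that each contains few non-nested relevant terms.

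The idea of the proof is as follows. In round $t$, the penalty keeps the noise in a prediction below half the new grid width. Within a group, the part of the residual that we aim to fit has size $2^{-t}$. It is again a function of the pattern, so it has an expansion in the $X_Q$ with coefficients of order $2^{-t}$. The squared ridge bias is then proportional to $\lambda_t4^{-t}/m$, which does not grow with $t$.

### 2.3. A Sequential Term Selection Method

The predictor $\hat f$ may involve many terms. We now select a small set by trying to reproduce $\hat f$ on fresh documents and recruiting terms from the documents on which the attempt fails. No further responses are used. Below, $\mathrm i=\sqrt{-1}$, and $\rho\in(0,1]$ is a tuning parameter.

**Step 3** (*Sequential selection*). Set $\mathcal G=\emptyset$. For each $t=0,\dots,T-1$, reset the complex weights $(\theta_Q)_{Q\in\mathcal Q}$ to zero, keep the current $\mathcal G$, and process the documents $\mathcal S$ of $\mathcal D'_t$ in turn.

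(3.1) (*Comparison*). Compute $p=\sum_Q\theta_QX_Q(\mathcal S)$ and $u=\exp\{\mathrm i2^t\hat f(\mathcal S)\}$. If $|u-p|\le1/4$, go to the next document. Otherwise, declare a *mistake* and carry out (3.2) and (3.3).

(3.2) (*Correction*). Add $(u-p)/(8K|u-p|)$ to $\theta_Q$ for every $Q\in\mathcal Q$ with $Q\subseteq\mathcal G(\mathcal S)$.

(3.3) (*Recruitment*). With probability $\rho4^{-t}$, using an independent coin, add all terms of $\mathcal T$ that appear in $\mathcal S$ to $\mathcal G$.

**Step 4** (*Solution path*). For $l=0,\dots,2T$, let $\hat{\mathcal F}^{(l)}$ be the final set $\mathcal G$ obtained with $\rho=2^{-l}$. Set $\hat{\mathcal F}^{(2T+1)}=\emptyset$.

**Theorem 2.** Assume conditions (A1) and (A2), and let $\mathcal F\subseteq\mathcal T$ have $s\ge1$ terms and order at most $r$. Then there is a nonrandom index $l$ such that

$$E|\hat{\mathcal F}^{(l)}|\le C\,2^rkK\,s,\qquad E\,A(\hat{\mathcal F}^{(l)})\le C\,2^rK\,R_n(\mathcal F)\log n.$$

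For fixed $L$, the expected number of selected terms is $O(s)$, with no logarithmic factor. To conclude that the true terms themselves are selected, we require that they have no close substitutes. Let $\mathcal F_1$ be a true model with $s\ge1$ terms and order at most $r$. All quantities may depend on $n$.

(A3) There is a sequence $M_n$ with $M_n/(2^rkKs)\to\infty$ such that

$$\Delta_n=\inf\{A(\mathcal G):\ \mathcal G\subseteq\mathcal T,\ |\mathcal G|\le M_n,\ \mathcal F_1\not\subseteq\mathcal G\}$$

satisfies $n\Delta_n/\{8^rK^3N_n(\mathcal F_1)\log^5n\}\to\infty$.

**Corollary 1.** Under conditions (A1)–(A3),

$$\Pr\big(\mathcal F_1\subseteq\hat{\mathcal F}^{(l)}\text{ and }|\hat{\mathcal F}^{(l)}|\le M_n\text{ for some }l\big)\to1.$$

This is screening consistency of the solution path in the sense of Wang, Liu, and Wang (2021), together with a bound on the model size. A relevant phrase, and every word in it, is allowed to be marginally independent of the response.

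## 3. LOWER BOUNDS

### 3.1. The Oracle Risk

The next result shows that the factor $N_n/n$ in (5) is needed for each individual distribution of documents.

**Theorem 3.** Fix any distribution of $\mathcal S$ and any finite $\mathcal F_1\subseteq\mathcal T$. Let $\tilde f$ be any estimator, which may use knowledge of both. Then

$$\sup E\|\tilde f-f\|^2\ge\frac{2N_n(\mathcal F_1)}{9n},$$

where the supremum is over models (1) that satisfy (A2) and $A(\mathcal F_1)=0$.

By (5), not knowing the relevant terms therefore costs at most a factor $C64^L\log^4n$.

### 3.2. The Role of Document Length

We examine the factor $64^L$ in the statistical query model (Kearns 1998), with a variance-dependent tolerance in the spirit of Feldman et al. (2017). A *statistical query procedure* knows the distribution of the documents. It adaptively chooses bounded functions $\varphi(\mathcal S,Y)$. For each one, it receives an arbitrary number within one standard error, $\{\operatorname{var}(\varphi)/n\}^{1/2}$, of $E\varphi$. We call such answers *admissible*. The procedure may be randomized, and its computation between queries is unrestricted.

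**Theorem 4.** There is an absolute constant $c>0$ with the following property. In each case below, for all large $n$, there are a distribution of documents and a finite family of models satisfying (A1) and (A2). Each member has a true model $\mathcal F_1$ that consists of single words.

(a) Suppose $L\to\infty$ and $L=o(\log n)$. The family has at most $2^{\sqrt n}$ members, each with $N_n(\mathcal F_1)/n\le e^{-cL}$. Put $D=n^{c/L}$. Every procedure with at most $n^D$ queries has risk at least $1/(5L)$ for some member and some admissible answers.

(b) Suppose $L/\log n\to\infty$. Each member has $N_n(\mathcal F_1)=n^{o(1)}$. For some $D\to\infty$, every procedure with at most $n^D$ queries has risk at least $1/5$ for some member and some admissible answers.

In part (a), $D\to\infty$, so the number of queries may exceed every power of $n$. The ratio of the risk to $N_n/n$ is at least $e^{cL}/(5L)$. Hence, when $L$ also grows faster than $\log\log n$, no such procedure satisfies (5) with $e^{o(L)}$ in place of $64^L$. The obstruction is computational, since least squares over the whole family has risk $O(n^{-1/2})$.

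Part (b) is the classical parity example of Kearns (1998) with suitably chosen parameters. Part (a) follows the planted constraint satisfaction framework of Feldman, Perkins, and Vempala (2018). It requires a bounded function of non-negligible variance whose lowest interaction order is more than twice the typical number of relevant words in a document. We construct one in Appendix C.

## 4. CONCLUDING REMARKS

We have studied regression on words and phrases with a bounded regression function and sub-Gaussian errors, assuming nothing about the text except its length. When $L=o(\log n)$, a polynomial-time sequential method comes within a factor $n^{o(1)}$ of the nonparametric oracle and selects a small, nearly sufficient set of terms. When $L/\log n\to\infty$, efficient statistical query procedures cannot match that oracle.

Several questions remain. Our benchmark allows arbitrary interactions. Under the linear model (3), an oracle that also knows the linearity has in-sample risk $O(s/n)$, and our bound is comparable only when $N_n$ is of order $s$. Theorem 4 does not cover all polynomial-time algorithms, and it leaves open the case in which $L$ is proportional to $\log n$. Finally, our constants and tuning parameters were chosen for the proofs, and we have not evaluated the method on data.

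## APPENDIX A: PROOF OF THEOREM 1

The proof rests on three lemmas. Lemma 2 is Möbius inversion on a distributive lattice (Stanley 2012, chap. 3). Lemma 3(a) adapts the exchangeability argument of Mourtada and Rosasco (2022). We repeatedly use the bounds $m+1\le n$, $m\ge n/(4T)$, and $4^{-T}\le1/n$.

**Lemma 1.** A document of at most $L$ words contains at most $4^L$ combinations, each of at most $L$ terms. Moreover, under (A1), every finite $\mathcal F\subseteq\mathcal T$ satisfies

$$\sum_{Q\in\mathcal Q,\,Q\subseteq\mathcal F}\min(1,nEX_Q)\le K\,N_n(\mathcal F). \tag{A.1}$$

*Proof.* Map each term of a combination to the interval of positions of its leftmost occurrence. No interval contains another. So the left endpoints are distinct, the right endpoints are distinct, and both are in the same order. The combination is thus determined by two subsets of $\{1,\dots,L\}$, which proves the first claim.

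A document also has at most $(k+1)^r$ sets of at most $r$ terms, so it contains at most $K$ members of $\mathcal Q$. For $Q\subseteq\mathcal F$, we have $EX_Q=\sum_{P\supseteq Q}\pi_P$, and hence $\min(1,nEX_Q)\le\sum_{P\supseteq Q}\min(1,n\pi_P)$. Summing over $Q$ gives (A.1). □

**Lemma 2.** Let $\mathcal F$ be finite and of order at most $r$, and let $g$ be a complex function on its subsets. For a combination $Q\subseteq\mathcal F$, let $\bar Q$ be the set of terms of $\mathcal F$ that are included in some term of $Q$, and put

$$c_Q(g)=\sum_{B\subseteq Q}(-1)^{|B|}g(\bar Q\setminus B).$$

Then, with probability one, $g\{\mathcal F(\mathcal S)\}=\sum_{Q\in\mathcal Q,\,Q\subseteq\mathcal F}c_Q(g)X_Q(\mathcal S)$.

*Proof.* Order $\mathcal F$ by inclusion of terms. Call a subset *closed* if it contains every element below any of its members. The pattern $P=\mathcal F(\mathcal S)$ is closed, and with probability one the sum runs over all combinations $Q\subseteq P$. These correspond one-to-one to the closed sets $J=\bar Q\subseteq P$, with $Q$ the set of maximal elements of $J$. Each set $J\setminus B$ with $B\subseteq Q$ is closed.

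Fix a closed set $I\subseteq P$ and let $B\subseteq P\setminus I$. The set $I\cup B$ is closed, with all members of $B$ maximal in it, if and only if $B$ consists of minimal elements of $P\setminus I$. The coefficient of $g(I)$ in the sum is therefore $\sum_B(-1)^{|B|}$, taken over all sets of such minimal elements. It equals one if $I=P$ and zero otherwise. □

**Lemma 3.** Let $\phi(\mathcal S)$ be a binary vector with at most $K$ ones, and let $u$ be a bounded function. Given $m$ independent observations, let $\hat\beta$ and $\bar\beta$ be the ridge solutions with penalty $\lambda$ for the responses $u(\mathcal S_i)+\varepsilon_i$ and $u(\mathcal S_i)$, respectively.

(a) For every finitely supported $\beta$,

$$E\|u-\bar\beta^\top\phi\|^2\le\Big(1+\frac K\lambda\Big)^2\Big[\|u-\beta^\top\phi\|^2+\frac\lambda m\sum_a\beta_a^2\min\{1,(m+1)E\phi_a\}\Big].$$

(b) Under (A2), for a new document $\mathcal S$ and any $z>0$,

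$$\Pr\{|(\hat\beta-\bar\beta)^\top\phi(\mathcal S)|>z\}\le2\exp(-2\lambda z^2/K).$$

*Proof.* Regard the new document as number $m+1$, and keep only the finitely many coordinates that are active in these $m+1$ documents. Let $\Phi$ be the design matrix of the first $m$ documents, and let $x=\phi(\mathcal S_{m+1})$.

(a) Let $\zeta_1,\dots,\zeta_{m+1}$ be the residuals of the noiseless ridge fit to all $m+1$ documents. By the Sherman–Morrison formula,

$$u(\mathcal S_{m+1})-\bar\beta^\top x=\{1+x^\top(\Phi^\top\Phi+\lambda I)^{-1}x\}\,\zeta_{m+1},$$

and the factor in braces lies in $[1,1+K/\lambda]$. Comparing the ridge objective at its minimizer and at the restriction of $\beta$ to the active coordinates gives

$$\sum_{i=1}^{m+1}\zeta_i^2\le\sum_{i=1}^{m+1}\{u(\mathcal S_i)-\beta^\top\phi(\mathcal S_i)\}^2+\lambda\sum_{a\text{ active}}\beta_a^2 .$$

Coordinate $a$ is active with probability at most $\min\{1,(m+1)E\phi_a\}$. Take expectations and use the exchangeability of the $\zeta_i$.

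(b) The difference equals $\sum_{i\le m}w_i\varepsilon_i$, where $w=\Phi(\Phi^\top\Phi+\lambda I)^{-1}x$. We have $\|w\|_2^2\le K\sup_{y\ge0}y/(y+\lambda)^2=K/(4\lambda)$. Apply the sub-Gaussian tail bound conditionally on the documents. □

*Proof of Theorem 1.* Write $A=A(\mathcal F)$, $N=N_n(\mathcal F)$, and $\delta_t=2^{-t}$. View $f_{\mathcal F}$ as a function on the subsets of $\mathcal F$, equal to zero on patterns of probability zero. Define

$$\psi_t(z)=\operatorname{sign}(z)\min(|z|,\delta_t)\,\mathcal I\{|z|\le(T+1)\delta_t\},\qquad h_t=\hat f_t+\psi_t(f_{\mathcal F}-\hat f_t),$$

and put $e_t=E\|f-h_t\|^2$. Since $h_t$ lies between $\hat f_t$ and $f_{\mathcal F}$, we have $|h_t|\le1$. Also $h_0=f_{\mathcal F}$, so $e_0=A$. We bound $e_T$ in three steps.

**(1) The bias of one round.** Condition on $\mathcal D_0,\dots,\mathcal D_{t-1}$. For $b\in\mathcal B_t$, let $g_b(P)=\psi_t\{f_{\mathcal F}(P)-b\}$. Put $\beta_{b,Q}=c_Q(g_b)$ if $Q\subseteq\mathcal F$, and $\beta_{b,Q}=0$ otherwise. By Lemma 2, $\beta^\top\phi_t=h_t-\hat f_t$ with probability one.

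For each $P$, at most $2T+3$ of the numbers $g_b(P)$ are nonzero, and each is at most $\delta_t$ in absolute value. The Cauchy–Schwarz inequality gives

$$\sum_b\beta_{b,Q}^2\le2^{|Q|}\sum_{B\subseteq Q}\sum_bg_b(\bar Q\setminus B)^2\le4^r(2T+3)\delta_t^2 .$$

Apply Lemma 3(a) with $u=f-\hat f_t$, and write $\bar h=\hat f_t+\bar\beta^\top\phi_t$. We have $E\phi_{t,b,Q}\le EX_Q$ and $K/\lambda_t\le4^{-t}$. Using (A.1) and removing the conditioning, we obtain

$$E\|f-\bar h\|^2\le(1+4^{-t})^2(e_t+\Gamma),\qquad\Gamma=\frac{8(2T+3)4^rK^2N\log n}{m}. \tag{A.2}$$

**(2) Noise and rounding.** Let $\delta=\delta_{t+1}$, and evaluate all functions at a new document. By Lemma 3(b), the event $|(\hat\beta_t-\bar\beta)^\top\phi_t|\le\delta/2$ has probability at least $1-2/n$.

Let $z$ be the point of $[-1,1]$ nearest to $\bar h$, so that $|f-z|\le|f-\bar h|$. On the above event, $|\hat f_{t+1}-z|\le\delta$. Indeed, projection onto $[-1,1]$ does not increase distances, and rounding moves a point of $[-1,1]$ by at most $\delta/2$. There are now two cases.

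Suppose $|f_{\mathcal F}-\hat f_{t+1}|\le(T+1)\delta$. Then $h_{t+1}$ is the point of $[\hat f_{t+1}-\delta,\hat f_{t+1}+\delta]$ nearest to $f_{\mathcal F}$. This interval contains $z$, so $h_{t+1}$ lies between $z$ and $f_{\mathcal F}$. Hence

$$|f-h_{t+1}|\le\max(|f-z|,|f-f_{\mathcal F}|).$$

Otherwise, $h_{t+1}=\hat f_{t+1}$ and $T\delta<|f_{\mathcal F}-z|\le|f-z|+|f-f_{\mathcal F}|$. Hence

$$|f-h_{t+1}|\le|f-z|+\delta\le(1+2/T)\max(|f-z|,|f-f_{\mathcal F}|).$$

Off the event, $|f-h_{t+1}|\le2$. Combining these bounds with (A.2) yields

$$e_{t+1}\le(1+2/T)^2\{(1+4^{-t})^2(e_t+\Gamma)+A\}+8/n. \tag{A.3}$$

**(3) Iteration.** The product $\prod_{t<T}(1+2/T)^2(1+4^{-t})^2$ is bounded by an absolute constant. Therefore (A.3) gives $e_T\le CT(A+\Gamma+1/n)\le CR_n(\mathcal F)$. Finally, $|\hat f-h_T|\le\delta_T\le n^{-1/2}$, so

$$E\|\hat f-f\|^2\le2e_T+2/n\le CR_n(\mathcal F).$$

For $r=L$, we have $4^rK^2\le64^L$, which gives (5). □

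## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

Step (1) below modifies the perceptron mistake bound (see Freund and Schapire 1999). Step (3) recovers a number from its phases at doubling frequencies, as in Kitaev (1995).

*Proof of Theorem 2.* Write $N=N_n(\mathcal F)$ and $R=R_n(\mathcal F)$. If $R>1$, the empty model satisfies both claims because $A(\emptyset)\le1$. Assume $R\le1$, and put $s'=\min(s,KN)$. Then $1/n\le s'/(nR)\le1$, so we can choose $l\le2T$ such that $\rho=2^{-l}$ satisfies

$$\frac{s'}{2nR}<\rho\le\frac{s'}{nR}. \tag{B.1}$$

By Theorem 1, $E\|\hat f-f_{\mathcal F}\|^2\le CR$.

**(1) The number of mistakes.** Let $U_t$ be the number of mistakes in fold $\mathcal D'_t$. Let $U'_t$ count those at which the document contains a term of $\mathcal F\setminus\mathcal G$. Let $U''_t$ count those at which $|\hat f-f_{\mathcal F}|>2^{-t}/8$. Call a mistake *clean* if it is of neither kind.

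Let $g=\exp(\mathrm i2^tf_{\mathcal F})$. Put $\theta^*_Q=c_Q(g)$ if $Q\in\mathcal Q$ is a subset of $\mathcal F$ and occurs in some document of $\mathcal D'_t$. Put $\theta^*_Q=0$ otherwise. Then $|\theta^*_Q|\le2^r$, and (A.1) gives $E\|\theta^*\|_2^2\le4^rKN$.

At a mistake, let $x_Q=\mathcal I\{Q\subseteq\mathcal G(\mathcal S)\}$, $p^*=\sum_Q\theta^*_Qx_Q$, $\sigma=(u-p)/|u-p|$, and $\gamma=1/(8K)$. The weights vanish on combinations not contained in $\mathcal G$, so $p=\sum_Q\theta_Qx_Q$. The correction changes $\|\theta-\theta^*\|_2^2$ by

$$2\gamma\operatorname{Re}\{\bar\sigma(p-p^*)\}+\gamma^2\|x\|_2^2\le2\gamma(|u-p^*|-|u-p|)+\frac\gamma8\le\gamma\Big(2|u-p^*|-\frac38\Big).$$

At a clean mistake, Lemma 2 gives $p^*=\exp\{\mathrm i2^tf_{\mathcal F}(\mathcal S)\}$. Hence $|u-p^*|\le1/8$, and the change is at most $-\gamma/8$. At any other mistake, $|u-p^*|\le1+2^rK$, and the change is at most $4\gamma2^rK$. The squared distance starts at $\|\theta^*\|_2^2$ and stays nonnegative. Therefore

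$$U_t\le64K\|\theta^*\|_2^2+33\cdot2^rK(U'_t+U''_t). \tag{B.2}$$

A recruitment at a mistake counted by $U'_t$ adds a new term of $\mathcal F$ to $\mathcal G$. Over all folds, the number of such recruitments is at most the number of terms of $\mathcal F$ that occur in the sample. By (A.1), this number has expectation at most $s'$. Thus

$$\sum_t\rho4^{-t}EU'_t\le s'.$$

By Markov's inequality, $EU''_t\le64\cdot4^tm\,E\|\hat f-f_{\mathcal F}\|^2\le C4^tmR$. Together with (B.1) and (B.2), these bounds give

$$W:=\sum_{t<T}4^{-t}EU_t\le C\{4^rK^2N+2^rK(s'/\rho+TmR)\}\le C\,2^rK\,nR. \tag{B.3}$$

**(2) The model size.** Each recruitment adds at most $k$ terms. Hence $E|\hat{\mathcal F}^{(l)}|\le k\rho W\le C2^rkKs$.

**(3) The approximation error.** For each $t$, choose a position in $\mathcal D'_t$ uniformly at random. Let $p_t(\mathcal S)=\sum_Q\theta_QX_Q(\mathcal S)$, using the weights held just before that position. Each $p_t$ is a function of the pattern $\hat{\mathcal F}^{(l)}(\mathcal S)$. The document at any position is independent of $\hat f$ and of the preceding weights. So, for a new document,

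$$\Pr\big[|p_t(\mathcal S)-\exp\{\mathrm i2^t\hat f(\mathcal S)\}|>1/4\big]=EU_t/m. \tag{B.4}$$

Let $\check f(\mathcal S)$ be the smallest $z\in[-1,1]$ among those that satisfy the longest initial run of the inequalities

$$|p_t(\mathcal S)-\exp(\mathrm i2^tz)|\le1/4,\qquad t=0,\dots,T-1.$$

Then $\check f$ is also a function of $\hat{\mathcal F}^{(l)}(\mathcal S)$. Let $J$ be the first $t$ at which the event in (B.4) occurs, with $J=T$ if there is none. Both $\hat f(\mathcal S)$ and $\check f(\mathcal S)$ satisfy the first $J$ inequalities. Their difference $y$ thus obeys $|y|\le2$ and $|\exp(\mathrm i2^ty)-1|\le1/2$ for all $t<J$.

If $|a|\le2$ and $|\exp(\mathrm ia)-1|\le1/2$, then $|a|\le\pi/4<1$. Induction on $t$ therefore shows that $|y|\le2^{1-J}$. By (B.3) and (B.4),

$$E\|\check f-\hat f\|^2\le4W/m+4^{1-T}\le C\,2^rK\,R\log n.$$

Since $A(\hat{\mathcal F}^{(l)})\le\|f-\check f\|^2$, Theorem 1 completes the proof. □

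*Proof of Corollary 1.* Take $l$ from Theorem 2 with $\mathcal F=\mathcal F_1$. If the stated event fails, then $|\hat{\mathcal F}^{(l)}|>M_n$ or $A(\hat{\mathcal F}^{(l)})\ge\Delta_n$. By Markov's inequality and (A3), both probabilities tend to zero. □

## APPENDIX C: PROOFS OF THEOREMS 3 AND 4

Throughout this appendix, $Y\in\{-1,1\}$ has conditional mean $f(\mathcal S)$. Condition (A2) then holds by Hoeffding's lemma.

*Proof of Theorem 3.* Let the values of $f$ on the patterns be independent and uniform on $[-1,1]$. Given that a pattern $P$ is observed $j$ times, the Bayes risk for its value is $2/\{3(j+2)\}$, by the beta-binomial formula. Since $Ej=n\pi_P$, Jensen's inequality bounds the total Bayes risk from below by

$$\sum_P\frac{2\pi_P}{3(n\pi_P+2)}\ge\frac2{9n}\sum_P\min(1,n\pi_P).\qquad\square$$

Theorem 4 uses the following lemma. The passage from moments to queries follows Brennan et al. (2021).

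**Lemma 4.** Let $f$ and $f'$ be independent draws from a finite family of functions with $|f|\le1/2$ and $\|f\|^2\ge\nu\ge1/(2n)$. For an even integer $j\ge2$, put

$$\eta=\{(2n)^jE\langle f,f'\rangle^j\}^{1/2}.$$

Every procedure with at most $q$ queries has risk at least $\{1-(q+1)\eta\}\{\nu-1/(2n)\}$ for some member of the family and some admissible answers.

*Proof.* For any square-integrable $g$, the Cauchy–Schwarz inequality gives

$$E\langle g,f\rangle^j=\langle g^{\otimes j},Ef^{\otimes j}\rangle\le\|g\|^j\{E\langle f,f'\rangle^j\}^{1/2}.$$

By Markov's inequality,

$$\Pr\{|\langle g,f\rangle|>\|g\|/\sqrt{2n}\}\le\eta. \tag{C.1}$$

Write a query as $\varphi=\varphi_0(\mathcal S)+Y\varphi_1(\mathcal S)$. Its mean is $E\varphi_0+\langle\varphi_1,f\rangle$, and its variance is at least $E\{\varphi_1^2(1-f^2)\}\ge\frac34\|\varphi_1\|^2$. The answer $E\varphi_0$ is therefore admissible unless the event in (C.1) holds for $g=\varphi_1$. Give this answer whenever it is admissible, and the exact mean otherwise.

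Fix the internal randomness of the procedure, and consider the run in which every answer is $E\varphi_0$. Its queries and its output $g$ do not depend on $f$. With probability at least $1-(q+1)\eta$ over $f$, the actual run is this one and $|\langle g,f\rangle|\le\|g\|/\sqrt{2n}$. In that case,

$$\|g-f\|^2\ge\nu+\|g\|^2-2\|g\|/\sqrt{2n}\ge\nu-1/(2n).$$

Averaging over $f$ and the internal randomness proves the claim. □

*Proof of Theorem 4(a).* The argument has four steps.

**(1) The family.** Let $\ell=\lfloor L/90\rfloor$, and let $d$ be the smallest multiple of 9 with $d^{40.4\ell}\ge n$. Then $\ell\to\infty$ and $d\to\infty$, and $(d/2)^{40.4\ell}\le n$ for large $n$.

A document has $90\ell$ positions. Each position has its own set of $d$ words and is filled uniformly and independently. The set $\mathcal F_1$ consists of $4d/9$ words for each position, and we draw it uniformly from all such sets. Since $90\ell d\le\sqrt n$ for large $n$, there are at most $2^{\sqrt n}$ choices.

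Let $Z_b$ indicate that the word in position $b$ belongs to $\mathcal F_1$. Then $Z=\sum_bZ_b$ is binomial with parameters $90\ell$ and $4/9$. Define $f=H(Z)/2$, where

$$H(z)=(-1)^z\{e^{y}(1-y)\}^{9\ell},\qquad y=y(z)=\frac{(z-40\ell)\log(5/4)}{9\ell}.$$

For $z\le90\ell$, we have $y\le(50/9)\log(5/4)<5/4$. If $y\le1$, then $0\le e^y(1-y)\le1$. If $1<y<5/4$, then $e^y(y-1)\le e^{5/4}/4<1$. Hence $|f|\le1/2$. Moreover, $|H(40\ell)|=1$ and $40\ell$ is the mode of $Z$. So $\|f\|^2\ge1/\{4(L+1)\}$.

**(2) The number of patterns.** At most $2^{90\ell}d^{40.25\ell}$ patterns of positive probability have at most $40.25\ell$ words. By Hoeffding's inequality, $\Pr(Z>40.25\ell)\le e^{-\ell/720}$. Thus, for large $n$,

$$\frac{N_n(\mathcal F_1)}n\le(2^{131}d^{-0.15})^\ell+e^{-\ell/720}\le e^{-cL},\qquad c=10^{-5}.$$

**(3) Interactions of low order vanish.** The probability $\Pr(Z=z)$ is proportional to $\binom{90\ell}z(4/5)^z$, and $e^{9\ell y}=(5/4)^{z-40\ell}$. Hence $\Pr(Z=z)H(z)$ is proportional to

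$$(-1)^z\binom{90\ell}z\{1-y(z)\}^{9\ell}.$$

The alternating binomial sum annihilates polynomials of degree below $90\ell$. It follows that $H(Z)$ is orthogonal to every polynomial in $Z$ of degree below $81\ell$.

For a set $B$ of positions, let $\chi_B$ be the product of the standardized variables $Z_b$, $b\in B$. Expand $f=\sum_Ba_B\chi_B$. The coefficients $a_B$ do not depend on $\mathcal F_1$, and $\sum_Ba_B^2\le1$. Since $E(\chi_B\mid Z)$ is a polynomial in $Z$ of degree at most $|B|$, we have $a_B=0$ whenever $|B|<81\ell$.

**(4) Correlations within the family.** Let $f'$ correspond to an independent draw $\mathcal F_1'$. Let $\kappa_b\in[-1,1]$ be the correlation between the two indicators at position $b$. Then

$$\langle f,f'\rangle=\sum_Ba_B^2\prod_{b\in B}\kappa_b .$$

The $\kappa_b$ are independent, and each is $81/(20d)$ times a centered hypergeometric variable. The inequality of Hoeffding (1963) for sampling without replacement gives $(E|\kappa_b|^j)^{1/j}\le(Cj/d)^{1/2}$. By Minkowski's inequality and Step (3), for even $j$,

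$$\{E\langle f,f'\rangle^j\}^{1/j}\le(Cj/d)^{40.5\ell}.$$

Let $j$ be the largest even integer not exceeding $d^{1/1000}$. For large $n$,

$$2n(Cj/d)^{40.5\ell}\le2\big(C^{40.5}d^{-0.0595}\big)^\ell\le d^{-0.05\ell}\le n^{-1/808}.$$

Thus $\eta\le n^{-j/1616}$ in Lemma 4. Since $d\ge n^{2/L}$, we have $j\ge n^{1/(500L)}-2$. Because $n^{1/L}\to\infty$ and $c<1/500$, it follows that $j/1616-D\to\infty$. Hence $(n^D+1)\eta\to0$, and Lemma 4 gives a risk of at least $1/(5L)$ for large $n$. □

*Proof of Theorem 4(b).* Let $L'=\min(L,\lfloor\log^2n\rfloor)$, $\omega=L'/\log n$, and $s=\lfloor\log n/\sqrt{\log\omega}\rfloor$. Then $\omega\to\infty$, $s\to\infty$, and $s=o(\log n)$.

Give each of $L'$ positions two words of its own, chosen uniformly and independently. Let $\mathcal F_1$ consist of the first words of $s$ positions chosen uniformly at random, and put $f=\frac12(-1)^{|\mathcal F_1(\mathcal S)|}$. Then $\|f\|^2=1/4$ and $N_n(\mathcal F_1)\le2^s=n^{o(1)}$.

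Distinct members of the family are orthogonal, so $E\langle f,f'\rangle^2\le\binom{L'}s^{-1}\le\omega^{-s}$. With $j=2$, we obtain

$$\eta\le2n\,\omega^{-s/2}=n^{-\{1/2+o(1)\}\sqrt{\log\omega}}.$$

Lemma 4 now gives the claim with $D=\frac14\sqrt{\log\omega}$. □
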